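# Function-on-Function Geometric Quantile Regression at Arbitrarily Extreme Indices: Minimax Rates and a Distributed Extension

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence rates of Li, Wan, Yu and Zhou (2026) for function-on-function geometric quantile regression concern a fixed index $\tau$. We prove rates that hold throughout the open unit ball of indices, with sharp dependence on $1-\|\tau\|$. Consider a linear sieve with $d$ covariate scores, $N$ observations and noise with $p\in[2,4]$ moments. We show that the minimax error, relative to the scale of the quantile, is of order
$$\min\big\{(d/N)^{1/2}(1-\|\tau\|)^{-(4-p)/4},\ (d/N)^{1-2/p}\big\}.$$
With four moments, extreme quantiles are therefore estimated at the same relative rate as the median, however fast $\|\tau\|$ tends to one. With fewer moments this is impossible. The upper bound extends to nonlinear links and needs no inverse moments. We also obtain the minimax rate in an infinite-dimensional model with unknown basis functions, and we attain the pooled rate with two distributed algorithms.

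*Key words and phrases:* Distributed computation, Extreme geometric quantile, Functional data, Heavy tails, Minimax rate.

## 1. Introduction

Quantile regression for curves is often used to learn how covariates affect the outer part of the response distribution. Pointwise methods, such as that of Beyaztas et al. (2025), model a scalar quantile at each time point. Geometric quantiles (Chaudhuri, 1996; Chakraborty and Chaudhuri, 2014) treat the whole curve as one point of a Hilbert space. They are indexed by a vector $\tau$ in the open unit ball, and the outer region corresponds to $\|\tau\|$ near one.

Chowdhury and Chaudhuri (2019) estimated conditional geometric quantiles by kernel smoothing. Li et al. (2026) introduced a function-on-function (FoF) sieve estimator with $L_X$ covariate scores and $L_Y$ response coordinates. Their Theorem 1 bounds its squared error by $\max(L_X,L_Y)^2/N$ plus the excess risk of the truncated model. Their Theorems 2 and 4 extend this bound to estimated bases and distributed data. These results fix $\tau$ and assume a lower bound on the curvature of the risk. Even for Gaussian noise, the curvature in the direction of $\tau$ is $O\{(1-\|\tau\|)^{3/2}\}$, so they leave the accuracy in the outer region undetermined.

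Extreme geometric quantiles have been studied in $\mathbb R^k$ without covariates. Girard and Stupfler (2017) showed that they grow like $(1-\|\tau\|)^{-1/2}$ under a second moment, and built an asymptotically normal estimator from this expansion. Paindaveine and Virta (2020) and Singha et al. (2026) described their behavior under minimal assumptions. Singha et al. (2023) proved that the sample quantile has the correct first-order magnitude almost surely when $N(1-\|\tau\|)^3\to\infty$. We know of no minimax theory that covers the passage from central to extreme indices, even without covariates.

### 1.1 The contributions

Our first contribution is a sieve bound valid at every index (Theorem 1), with a matching lower bound for the linear model (Theorem 2). Together they identify four moments as the threshold for a relative rate free of $\tau$. The key observation is that, after one coordinate is rescaled, the geometric check function is at least as convex as the norm, whatever the index. Theorem 3 gives the resulting minimax rate when the basis is unknown.

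Our second contribution is to attain the same dependence on $\tau$ with data on $K$ machines (Theorem 4). A parallel algorithm does so in $O(\sqrt K)$ rounds, and a sequential one with a single message per machine. Neither has a smoothing bias.

### 1.2 Organization of the article

Section 2 defines the rescaling and the estimator. Section 3 gives the upper and lower bounds, Section 4 treats distributed data, and Section 5 concludes. All proofs are in the Supplementary Materials that follow.

## 2. Functional geometric quantile regression

### 2.1 Notation

Let $(X_i,Y_i)$, $i\le N$, be independent copies of $(X,Y)\in\mathcal H_X\times\mathcal H$. Both are separable Hilbert spaces, with $\dim\mathcal H_X=\infty$ and $\dim\mathcal H\ge3$. The closed unit ball of $\mathcal H$ is $\mathbb B$, and $P$ and $\mathbb P_N$ denote population and empirical means.

Write $\tau=ru$ with $\|u\|=1$ and $0\le r<1$. Decompose $v=v_\perp+v_\parallel u$ with $v_\perp\perp u$, and set
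$$\eta=(1-r^2)^{1/2},\qquad Tv=v_\perp+\eta v_\parallel u,\qquad \|v\|_\tau=\|Tv\|=(\|v\|^2-\langle\tau,v\rangle^2)^{1/2}.$$
Then $\eta\|v\|\le\|v\|_\tau\le\|v\|$. For $g:\mathcal H_X\to\mathcal H$, let $\|g\|_{\tau,1}=\mathbb E_X\|g(X)\|_\tau$.

The letters $c,C$ denote positive constants that depend only on the constants in the assumptions and on $t_0$ below. They never depend otherwise on $\tau$, the sample sizes or the dimensions.

### 2.2 Geometric quantile

Let $\rho_\tau(z)=\|z\|+\langle\tau,z\rangle$. The conditional geometric quantile $Q(x)$ is a measurable minimizer of $q\mapsto\mathbb E[\rho_\tau(Y-q)-\rho_\tau(Y)\mid X=x]$. Put $\varepsilon=Y-Q(X)$ and $e=T\varepsilon$, and let $S=\varepsilon/\|\varepsilon\|$ when $\varepsilon\ne0$.

The first-order condition is $\|\mathbb E[S\mathbb I(\varepsilon\ne0)\mid X]+\tau\|\le\mathbb P(\varepsilon=0\mid X)$. Hence we can define $S\in\mathbb B$ on $\{\varepsilon=0\}$ so that $\mathbb E[S\mid X]=-\tau$. The rescaled score and its length are
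$$\zeta=\eta^{-1}T^{-1}(S+\tau),\qquad D=\|\zeta\|.$$

### 2.3 Function-on-function geometric quantile regression

Let $\psi(x)\in\mathbb R^{L_X}$ be a vector of standardized scores, such as $\psi_j(x)=\lambda_j^{-1/2}\langle x,\phi_j^{(X)}\rangle$, possibly with an intercept. Let $\mathcal Y\subset\mathcal H$ be a closed subspace of dimension $L_Y\le\infty$, and let $F:\mathcal Y\to\mathcal H$ be a known link. The sieve is
$$g_\theta(x)=F(\theta\psi(x)),\qquad \theta\psi=\sum_j\psi_j\theta_j,\qquad\theta\in\Theta\subset\mathcal Y^{L_X},$$
with $\|\theta\|_\tau^2=\sum_j\|\theta_j\|_\tau^2$. The sieve of Li et al. (2026) is the case $F(y)=\sum_{i\le L_Y} f_i(\langle y,\phi_i^{(Y)}\rangle)\phi_i^{(Y)}$.

We do not assume that $Q$ belongs to the sieve. We measure approximation by their excess risk, divided by $\eta$:
$$\Delta(g)=\eta^{-1}\mathbb E[\rho_\tau(Y-g(X))-\rho_\tau(Y-Q(X))].$$

### 2.4 Estimation

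For $0<t\le\infty$, define
$$\mathcal E=\{z:\|z\|\le1+\langle\tau,z\rangle\},\qquad h_t(y)=\max\{\langle z,y\rangle:z\in\mathcal E,\ \|z\|\le t\}.$$
Lemma 1 shows that $h_\infty(Tz)=\rho_\tau(z)/\eta$, and that $h_t=h_\infty$ when $t\ge(1-r)^{-1}$. A smaller $t$ caps the slope of the loss, as in adaptive Huber regression (Sun et al., 2020). The estimator is
$$\hat\theta\in\arg\min_{\theta\in\Theta}\mathbb P_N\ell_\theta,\qquad \ell_\theta=h_t\big(T\{Y-g_\theta(X)\}\big).\tag{2.1}$$
For $t=\infty$ this is the sieve criterion of Li et al. (2026).

## 3. Asymptotic properties of estimates

### 3.1 Sieve estimator with known basis functions

Fix $0<c_0\le1\le C_0$ and $p\in[2,4]$. Conditional statements are required to hold almost surely.

- **H₁** For every unit vector $v$, $\mathbb P\{\|e\|\le C_0,\ \operatorname{dist}(e,\mathbb Rv)\ge c_0\mid X\}\ge c_0$.
- **H₂** $\mathbb E[D^{p/2}\mid X]\le C_0$.
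- **H₃** $\mathbb E\psi\psi^\top\preceq C_0I$, and $F$ is $C_0$-Lipschitz for $\|\cdot\|_\tau$.
- **H₄** $\Theta$ is closed and convex. For $\theta,\theta'\in\Theta$, we have $\|g_\theta-g_{\theta'}\|_{\tau,1}\ge c_0\|\theta-\theta'\|_\tau$ and $\|g_\theta-Q\|_{\tau,1}\le C_0$.

Assumption H₁ quantifies the usual requirement that the noise not lie on a line. Assumption H₂ always holds with $p=2$, by Lemma 1, so no response moment is needed at a fixed index.

The Lipschitz and identifiability conditions hold for the identity link, at all indices, if $\mathbb E|a^\top\psi|\ge c\|a\|$ for all $a$. For the same designs they hold for coordinatewise links with $c\le f_i'\le C$. In that case the constants are uniform in $r$ when $u$ is a response basis function, and depend on $r$ for other directions.

The next conditions make H₁ and H₂ uniform in $\tau$. Write $m(X)=\mathbb E[Y\mid X]$ and $\xi=Y-m(X)$.

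- **R₁** $\mathbb E[\|\xi\|^p\mid X]\le C_1$.
- **R₂** For every affine line $\Lambda$, $\mathbb P\{\operatorname{dist}(Y,\Lambda)\ge c_1\mid X\}\ge c_1$.
- **R₃** $\mathbb E[(1+\|\xi\|^2)/\|\varepsilon\|\mid X]\le C_1\eta$.

**Proposition 1.** *(a) Under R₁ and R₂, Assumptions H₁ and H₂ hold at every $\tau$, with constants depending only on $c_1,C_1$. Moreover, $D\le C(1+\|\xi\|^2)$ and $1+\|Q(X)-m(X)\|\asymp\eta^{-1}$.*

*(b) If R₃ also holds, then $\Delta(g)\le C\,\mathbb E\|g(X)-Q(X)\|_\tau^2$ whenever $\|g(X)-Q(X)\|_\tau\le c$ almost surely.*

Condition R₃ serves only to evaluate approximation errors. It holds at all indices when $\xi$ is Gaussian of rank at least three and independent of $X$. Indeed, splitting at $\|\xi\|=\|y\|/2$ and using $\sup_y\mathbb E\|\xi-y\|^{-2}<\infty$ gives $\mathbb E[(1+\|\xi\|^2)/\|\xi-y\|]\le C/(1+\|y\|)$, and part (a) then applies.

Let $d\le N$ satisfy $d\ge L_X$ if $F$ is the identity, and $d\ge L_XL_Y$ otherwise. Fix $t_0\ge2+2/c_0$ and set
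$$t=t_0(N/d)^{2/p},\qquad R_N(d)=\min\Big\{\Big(\frac dN\Big)^{1/2}(1-r)^{-(4-p)/4},\ \Big(\frac dN\Big)^{1-2/p}\Big\}.\tag{3.1}$$

**Theorem 1.** *Suppose that H₁–H₄ hold. For every $\theta_0\in\Theta$ and $x\ge1$, with probability at least $1-C/x$,*
$$\|\hat\theta-\theta_0\|_\tau+\|g_{\hat\theta}-Q\|_{\tau,1}\le x\big\{R_N(d)+\Delta(g_{\theta_0})^{1/2}\big\}.$$
*The same holds with $t=\infty$ if $p=4$ or $1-r\ge(d/N)^{2/p}$.*

At a fixed index the squared error is $O_p(d/N+\Delta)$. This has the form of Theorem 1 of Li et al. (2026), with $L_X$ or $L_XL_Y$ in place of $\max(L_X,L_Y)^2$, and it requires neither inverse moments nor differentiable links. The two sets of assumptions are not nested, since H₁ is uniform in $X$ and our scores are standardized. For the scores of Subsection 2.3, the distance between $g_{\hat\theta}$ and $g_{\theta_0}$ in their operator norm is at most $C_0\eta^{-1}\lambda_{L_X}^{-1/2}\|\hat\theta-\theta_0\|_\tau$.

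The main gain is that $\tau$ may depend on $N$ in any way. In the original norm the stochastic error is $R_N(d)/\eta$, while the quantile has scale $1/\eta$. Thus $R_N(d)$ is a relative error. For $p=4$ it equals $(d/N)^{1/2}$, even when $1-r=\exp(-N)$. For $2<p<4$ it grows until $1-r$ reaches $(d/N)^{2/p}$, and it is constant from there on. Both regimes are unavoidable.

**Theorem 2.** *Let $\|\tau\|<1$, $p\in[2,4]$ and $2\le L_X\le N$. There is a finite family of distributions with a common design, satisfying R₁–R₃, H₃ and H₄ with absolute constants, the identity link and $Q\in\{g_\theta:\theta\in\Theta\}$, such that*
$$\inf_{\hat g}\max_{\mathbb P}\ \mathbb P\big\{\mathbb E_X|\langle u,\hat g(X)-Q(X)\rangle|\ge c\,R_N(L_X)/\eta\big\}\ge1/3.$$

Hence the minimax rate in the linear sieve model is $R_N(L_X)$ in $\|\cdot\|_{\tau,1}$, and $R_N(L_X)/\eta$ in the original norm.

### 3.2 Sieve estimator with unknown basis functions

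If the bases are estimated on separate data, Theorem 1 applies conditionally on those data. We work this out for an infinite-dimensional linear model. Let $\Sigma=\mathbb E(X\otimes X)$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, where an intercept is treated as a coordinate of $X$. Fix $\alpha>1$ and $0<\gamma\le1/2$, on which constants may now depend.

- **R₄** $\|X\|\le C_1$, $\lambda_j\le C_1j^{-\alpha}$, and $\mathbb E|\langle a,X\rangle|\ge c_1\langle a,\Sigma a\rangle^{1/2}$ for all $a$.
- **R₅** $TQ(x)=W\Sigma^\gamma x$ for an operator with $\|W\|_{\rm HS}\le C_1$.

The factor $T$ in R₅ allows the slope in direction $u$ to grow like $1/\eta$, as it does under heteroscedasticity. Put $\varsigma=\alpha(\gamma+1/2)$ and
$$L=\Big\lceil\max\Big\{\big(N(1-r)^{2-p/2}\big)^{\frac1{2\varsigma+1}},\ N^{\frac{p-2}{p\varsigma+p-2}}\Big\}\Big\rceil.$$
Compute the empirical version $\hat\Sigma$ on half of the sample. Retain its eigenpairs with $\hat\lambda_j\ge2L^{-\alpha}$, and set $\psi_j(x)=\hat\lambda_j^{-1/2}\langle x,\hat\phi_j\rangle$. On the other half, compute (2.1) with the identity link, $\mathcal Y=\mathcal H$, $d=CL$ and $\Theta=\{\|\theta\|_\tau\le C\}$, for a large $C$.

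**Theorem 3.** *Let $2<p\le4$. Then $\|g_{\hat\theta}-Q\|_{\tau,1}=O_p(L^{-\varsigma})$, uniformly over $\tau$ and over distributions satisfying R₁–R₅. If $c_1$ is small enough and $C_1$ large enough, this rate is minimax along every sequence of indices.*

For $p=4$ the rate is $N^{-\varsigma/(2\varsigma+1)}$ at every index. For $p<4$, the exponent at the most extreme indices falls to $\varsigma(p-2)/(p\varsigma+p-2)$.

## 4. Distributed estimation for FoF geometric quantile regression

Suppose that $K$ machines each hold $n=N/K$ observations and share $\psi$. Let $\mathcal L_k(\theta)$ be the mean of $\ell_\theta$ on machine $k$. In this section we take $d=L_X\le N$ in (3.1), for every link.

### 4.1 Distributed algorithms

Both algorithms use the inner product of $\|\cdot\|_\tau$ and a penalty constant $\omega>0$.

*Parallel algorithm.* This is the consensus alternating direction method (Boyd et al., 2011) with the increasing penalty of Xu (2017). Let $\bar\theta^0$ be the average of the local minimizers, and let $y_k^0=0$. For $j=1,\dots,M$, compute
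$$\theta_k^j=\arg\min_{\theta\in\Theta}\Big\{\mathcal L_k(\theta)+\langle y_k^{j-1},\theta\rangle_\tau+\frac{\omega j}2\|\theta-\bar\theta^{j-1}\|_\tau^2\Big\},$$
$$\bar\theta^j=K^{-1}\sum_k\theta_k^j,\qquad y_k^j=y_k^{j-1}+\omega j(\theta_k^j-\bar\theta^j).$$
The output is $\tilde\theta=\sum_{j\le M}j\bar\theta^j/\sum_{j\le M}j$.

*Sequential algorithm.* This is a stochastic prox-linear recursion (Davis and Drusvyatskiy, 2019). Recursive estimation of geometric medians goes back to Cardot et al. (2013). For differentiable $F$, let $g_{\theta|\theta'}=g_{\theta'}+F'(\theta'\psi)(\theta-\theta')\psi$. Starting from any $\theta^{(0)}\in\Theta$, set
$$\theta^{(i)}=\arg\min_{\theta\in\Theta}\Big\{h_t\big(T\{Y_i-g_{\theta|\theta^{(i-1)}}(X_i)\}\big)+\frac{\omega i}2\|\theta-\theta^{(i-1)}\|_\tau^2\Big\}.$$
Each machine processes its observations and passes the iterate to the next machine.

### 4.2 Asymptotic properties

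**Theorem 4.** *Suppose that H₁–H₄ hold, and let $\theta_0\in\Theta$. There are constants $\omega_0,\kappa_0>0$ such that the following hold for $\omega\le\omega_0$.*

*(a) If $F$ is the identity and $n\ge C(L_X+\log K)$, then*
$$\mathbb E\|\tilde\theta-\theta_0\|_\tau^2\le C\Big\{\Big(1+\frac K{\omega M^2}\Big)R_N(L_X)^2+\Delta(g_{\theta_0})\Big\}.$$

*(b) Suppose that $F$ is differentiable and that, for some $\bar\Delta$,*
$$\Delta(g_{\theta_0|\theta})\le\bar\Delta+\kappa_0\|\theta-\theta_0\|_\tau^2\quad\text{for all }\theta\in\Theta.\tag{4.1}$$
*Then, for every $K\le N$, $\ \mathbb E\|\theta^{(N)}-\theta_0\|_\tau^2\le C\omega^{-2}\{R_N(L_X)^2+\bar\Delta\}$.*

For the identity link, (4.1) holds with $\bar\Delta=\Delta(g_{\theta_0})$. For other links it is a localization condition. For example, assume R₁–R₃ and let $F'$ be $C_0$-Lipschitz for $\|\cdot\|_\tau$. Suppose that $\|(\theta-\theta_0)\psi\|_\tau$ and $\|g_{\theta_0}-Q\|_\tau$ are almost surely below a small constant $c'$, for all $\theta\in\Theta$. The linearization error is then at most $C_0c'\|(\theta-\theta_0)\psi\|_\tau$, so Proposition 1(b) gives (4.1) with $\bar\Delta=C\,\mathbb E\|g_{\theta_0}-Q\|_\tau^2$.

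By comparison, Theorem 4 of Li et al. (2026) fixes $\tau$, assumes an inverse moment of order above two, and contains a bias from a bandwidth $h_n$. Their sufficient condition for the pooled rate is $K<h_n^2\sqrt n/\max(L_X,L_Y)^2$. Our algorithms avoid these restrictions at the cost of more rounds in (a) and sequential execution in (b).

## 5. Conclusion

We have determined how the minimax error of linear FoF geometric quantile regression depends on the index, and have attained that error with pooled and distributed data. The bounds hold at each index with common constants; we do not claim a single event on which they hold for all indices. The cap in (3.1) uses $p$, and adaptation to an unknown $p<4$ remains open.

## Supplementary Materials

### S1. Geometry of the loss

**Lemma 1.** *(a) $\mathcal E=\eta^{-1}T^{-1}(\mathbb B+\tau)$, so $h_\infty(Tz)=\rho_\tau(z)/\eta$. Also $\frac12\mathbb B\subset\mathcal E\subset(1-r)^{-1}\mathbb B$.*

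*(b) $\mathbb E[\zeta\mid X]=0$ and $\mathbb E[D\mid X]\le1$. On $\{\varepsilon\ne0\}$,*
$$\eta^2D=1+\langle\tau,S\rangle=1-r+\tfrac r2\|S+u\|^2\ge\tfrac12\|S_\perp\|^2.\tag{S.1}$$

*(c) On $\{\varepsilon\ne0\}$, with $U=e/\|e\|$, we have $\zeta-U+\mathbb B\subset\mathcal E$.*

*Proof.* For $z=\eta^{-1}T^{-1}(s+\tau)$ we have $z_\perp=s_\perp/\eta$ and $z_\parallel=(s_\parallel+r)/\eta^2$. Therefore
$$1+\langle\tau,z\rangle=\frac{1+\langle\tau,s\rangle}{\eta^2},\qquad(1+\langle\tau,z\rangle)^2-\|z\|^2=\frac{1-\|s\|^2}{\eta^2}.$$
Since $1+\langle\tau,z\rangle+\|z\|>0$, we have $z\in\mathcal E$ exactly when $s\in\mathbb B$. The inclusions follow from the definition of $\mathcal E$. The same identities give $D\le1+\langle\tau,\zeta\rangle$, with equality when $\|S\|=1$. Together with $1-|S_\parallel|\ge\|S_\perp\|^2/2$, this proves (b).

For (c), let $y=Tz\ne0$ and $w=Tv$. The second derivative of $h_\infty$ at $y$ in direction $w$ is
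$$\frac{\operatorname{dist}(v,\mathbb Rz)^2}{\eta\|z\|}\ge\frac{\operatorname{dist}(w,\mathbb Ry)^2}{\|y\|},$$
because $\|T\|\le1$ and $\eta\|z\|\le\|y\|$. The right side is the second derivative of the norm. So $h_\infty-\|\cdot\|$ is convex on every segment that avoids the origin. It is positively homogeneous, with gradient $\zeta-U$ at $e$. Hence $h_\infty(y)\ge\langle\zeta-U,y\rangle+\|y\|$ for $y\notin\mathbb Re$, and by continuity for all $y$. This inequality between support functions is (c). ∎

Set $\zeta_t=\zeta$ when $D\le t$. Otherwise let $\zeta_t$ be the maximizer defining $h_t(e)$, or zero if $e=0$. Define
$$\nu=C_0\min\{t,(1-r)^{-1}\}^{2-p/2},\qquad\beta=2C_0t^{1-p/2}\,\mathbb I\{t<(1-r)^{-1}\}.$$
Since $\|\zeta_t\|\le\min(D,t)$ and $D\le(1-r)^{-1}$, Assumption H₂ gives
$$\mathbb E[\|\zeta_t\|^2\mid X]\le\nu,\qquad\|\mathbb E[\zeta_t\mid X]\|\le2\mathbb E[D\,\mathbb I(D>t)\mid X]\le\beta.$$
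Write $R=R_N(d)$. For each choice of $t$ in Theorem 1, substitution yields
$$d/N\le R^2,\qquad\nu d/N+\beta^2\le CR^2.\tag{S.2}$$

Let $\chi=\mathbb I(0<\|e\|\le C_0,\ D\le2/c_0)$ and
$$q(w)=\chi(\|w\|-|\langle U,w\rangle|),\qquad\Phi(x)=\frac{x^2}{2(C_0+x)},$$
$$b_t(w)=h_t(e-w)-h_t(e)+\langle\zeta_t,w\rangle.$$
The function $q$ is 2-Lipschitz, with $0\le q(w)\le\|w\|$. On $[0,\infty)$, $\Phi$ is convex, increasing and $\frac12$-Lipschitz, and $\Phi(sx)\ge s^2\Phi(x)$ for $0\le s\le1$.

**Lemma 2.** *For all $w$, $b_t(w)\ge\Phi(q(w))$. If $w$ is a function of $X$, then $\mathbb E[q(w)\mid X]\ge c\|w\|$. If $w=T(g-Q)(X)$ and $\|g-Q\|_{\tau,1}\le C$, then*
$$\|g-Q\|_{\tau,1}^2+\mathbb E\Phi(\|w\|)\le C\Delta(g),\qquad\mathbb Eb_t(w)\le C\{\Delta(g)+\beta^2\}.\tag{S.3}$$

*Proof.* Convexity gives $b_t\ge0$. If $\chi=1$, then $D\le t-2$, so the ball in Lemma 1(c) also lies in $t\mathbb B$. Thus
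$$b_t(w)\ge\|e-w\|-\langle U,e-w\rangle\ge\frac{\|w\|^2-\langle U,w\rangle^2}{2(C_0+\|w\|)}\ge\frac{q(w)\|w\|}{2(C_0+\|w\|)}\ge\Phi(q(w)).$$

Markov's inequality gives $\mathbb P(D>2/c_0\mid X)\le c_0/2$. For a unit vector $v$, Assumption H₁ then shows that, with conditional probability at least $c_0/2$, we have $\chi=1$ and
$$1-|\langle U,v\rangle|\ge\tfrac12\operatorname{dist}(U,\mathbb Rv)^2\ge c_0^2/(2C_0^2).$$
This proves the second claim.

Since $\mathbb E[\zeta\mid X]=0$, we have $\Delta(g)=\mathbb Eb_\infty(w)$. The first two claims and Jensen's inequality give $\Delta(g)\ge c\,\mathbb E\Phi(\|w\|)\ge c\,\Phi(\mathbb E\|w\|)$, which proves the first part of (S.3). Considering $D\le t$ and $D>t$ separately gives $b_t(w)\le b_\infty(w)+2D\,\mathbb I(D>t)\|w\|$. Hence $\mathbb Eb_t(w)\le\Delta(g)+\beta\,\mathbb E\|w\|$, and the second part follows. ∎

### S2. Proof of Theorem 1

Put $w_\theta=T(g_\theta-Q)(X)$, $w_0=w_{\theta_0}$, $v_\theta=w_\theta-w_0$ and $\Delta=\Delta(g_{\theta_0})$. Regard $V=T(\theta-\theta_0)$ as an operator from $\mathbb R^{L_X}$ to $\mathcal H$, with the Hilbert–Schmidt norm. Assumptions H₃ and H₄ and Lemma 2 give
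$$\|V\|\le C,\qquad\mathbb E\|v_\theta\|^2\le C\|V\|^2,\qquad Pq(v_\theta)\ge c\|V\|.\tag{S.4}$$

Since $q(v_\theta)\le q(w_\theta)+2\|w_0\|$, convexity gives $\frac13\Phi(q(v_\theta))\le\Phi(q(w_\theta))+2\Phi(\|w_0\|)$. Lemma 2 therefore yields the pointwise inequality
$$\ell_\theta-\ell_{\theta_0}\ge-\langle\zeta_t,v_\theta\rangle+\tfrac13\Phi(q(v_\theta))-a,\tag{S.5}$$
where $a=b_t(w_0)+2\Phi(\|w_0\|)\ge0$ and $\mathbb Ea\le C(\Delta+R^2)$.

**Lemma 3.** *For $s>0$,*
$$\mathbb E\sup_{\theta\in\Theta:\|V\|\le s}|\mathbb P_N\langle\zeta_t,v_\theta\rangle|\le CsR,\qquad\mathbb E\sup_{\theta\in\Theta}|(\mathbb P_N-P)q(v_\theta)|\le CR.$$
*If $F$ is the identity and $n\ge CL_X$, then with probability at least $1-\exp(-cn)$ we have $\mathbb P_nq(v_\theta)\ge c\|V\|$ for all $\theta\in\Theta$.*

*Proof.* We have $|P\langle\zeta_t,v_\theta\rangle|\le C\beta\|V\|$. By symmetrization and (S.2), it suffices to bound the two Rademacher averages by $Cs(\nu d/N)^{1/2}$ and $C(d/N)^{1/2}$. Below, $\sigma_i$ and $\sigma_{ik}$ are independent signs.

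For a general link we use the vector contraction inequality of Maurer (2016). It states that if $|f_i(\theta)-f_i(\theta')|\le\|\Gamma_i(\theta)-\Gamma_i(\theta')\|$ for Euclidean vectors $\Gamma_i$, then
$$\mathbb E\sup_\theta\sum_i\sigma_if_i(\theta)\le\sqrt2\,\mathbb E\sup_\theta\sum_{i,k}\sigma_{ik}\Gamma_{ik}(\theta).$$
Both classes contain the zero function, so absolute values cost a factor of two. Take $\Gamma_i=C_0\|\zeta_{t,i}\|V\psi_i$ and $\Gamma_i=2C_0V\psi_i$, respectively, in orthonormal coordinates of $T\mathcal Y$. Cauchy–Schwarz gives the bounds $Cs(\nu L_XL_Y/N)^{1/2}$ and $C(L_XL_Y/N)^{1/2}$.

For the identity link, $v_\theta=V\psi$, and the first bound follows from $\mathbb E\|\zeta_t\otimes\psi\|^2\le C\nu L_X$. For the second, use
$$\|V\psi\|=(\pi/2)^{1/2}\,\mathbb E_Z|Z^\top\psi|,\qquad Z\sim N(0,V^*V),\qquad\mathbb E\|Z\|\le\|V\|.$$
This bounds the Rademacher average of $\{\chi\|V\psi\|:\|V\|\le1\}$ by a constant times that of $\{\chi|z^\top\psi|:\|z\|\le1\}$. By scalar contraction the latter is at most $C(L_X/N)^{1/2}$. Scalar contraction gives the same bound for $\chi|\langle U,V\psi\rangle|=|\langle V,\chi U\otimes\psi\rangle|$.

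The last claim follows the small-ball method of Mendelson (2015). By homogeneity, normalize $\|V\|=1$. By (S.4), $P\min(q,B)\ge Pq-Pq^2/B\ge c$ for a large constant $B$. By contraction, the class $\min\{q(V\psi),B\}$ has Rademacher average at most $C(L_X/n)^{1/2}$. The bounded differences inequality completes the proof. ∎

Now let $\epsilon=R+\Delta^{1/2}$. By Lemma 3 and (S.4), outside an event of probability $C/x$ we have $\mathbb P_Nq(v_\theta)\ge c\|V\|$ whenever $\|V\|\ge x\epsilon$. Since $\|V\|\le C$, Jensen's inequality then gives $\frac13\mathbb P_N\Phi(q(v_\theta))\ge\mu\|V\|^2$ for a constant $\mu>0$. Outside an event of probability $C/x^2$, we also have $\mathbb P_Na<\mu x^2\epsilon^2/2$.

For $s_j=2^jx\epsilon$, Lemma 3 gives
$$\sum_{j\ge0}\mathbb P\Big\{\sup_{\|V\|\le2s_j}|\mathbb P_N\langle\zeta_t,v_\theta\rangle|>\mu s_j^2/2\Big\}\le\sum_{j\ge0}\frac{CR}{s_j}\le\frac Cx.$$
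Outside all these events, (S.5) shows that $\mathbb P_N\ell_\theta>\mathbb P_N\ell_{\theta_0}$ whenever $\|V\|\ge x\epsilon$. Hence $\|\hat\theta-\theta_0\|_\tau<x\epsilon$. By (S.3) and (S.4), $\|g_{\hat\theta}-Q\|_{\tau,1}\le Cx\epsilon$. Rescaling $x$ proves the theorem. ∎

### S3. Proof of Proposition 1

(a) Condition on $X$ and write $Q-m=su+y$ with $y\perp u$. The arithmetic–geometric mean inequality gives $\|\xi-u/\eta\|\le\eta^{-1}-\xi_\parallel+\eta\|\xi\|^2/2$. Comparing $Q$ with $m+u/\eta$, we obtain
$$\tfrac12\mathbb E\|e\|\le\mathbb Eh_\infty(e)\le(1-r)/\eta^2+\tfrac12\mathbb E\|\xi\|^2\le C.$$
Jensen's inequality then gives $\|y\|+\eta|s|\le C$.

Let $\eta_0$ be a small constant, fixed below. If $\eta\ge\eta_0$, then $D\le2/\eta_0^2$ and $\operatorname{dist}(e,\mathbb Rv)\ge\eta_0\operatorname{dist}(Y,Q+\mathbb RT^{-1}v)$. All claims then follow from R₂ and Markov's inequality.

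Suppose that $\eta<\eta_0$. Choose a constant $C_2$ with $\mathbb P(\|\xi\|>C_2)\le c_1/2$. By R₂, the event $\{\|\varepsilon_\perp\|\ge c_1,\ \|\xi\|\le C_2\}$ has probability at least $c_1/2$. On this event (S.1) gives $D\ge c\eta^{-2}(|s|+C)^{-2}$. Since $\mathbb ED\le1$, we get $|s|\ge c/\eta$ for small $\eta_0$. If $s$ were negative, then $S_\parallel>0$ and $D\ge\eta^{-2}$ on the same event, contradicting $\mathbb ED\le1$. Thus
$$c\le\eta s\le C.\tag{S.6}$$

Since $\varepsilon=-su+(\xi-y)$, we have $\|S+u\|\le2\|\xi-y\|/s$ when $\varepsilon\ne0$. So (S.1) gives $D\le C(1+\|\xi\|^2)$. When $\varepsilon=0$, the same bound follows from $\|\xi\|\ge s$ and $D\le2/\eta^2$. This proves H₂.

For H₁, fix a unit vector $v$ and put $e'=\varepsilon_\perp-\eta su$. On $\{\|\xi\|\le C_2\}$ we have $\|e'\|\le C$ and $\|e-e'\|\le C_2\eta$. Suppose also that $\|e'-\lambda v\|\le\kappa$ for some real $\lambda$, where $\kappa\le\eta s/2$ is a small constant. Then $|\lambda|\le C$ and $|\lambda v_\parallel+\eta s|\le\kappa$. It follows that $|v_\parallel|\ge c$ and
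$$\|\varepsilon_\perp+\eta sv_\perp/v_\parallel\|\le C\kappa.$$
The left side is the distance from $Y$ to a fixed line parallel to $u$. If $C\kappa<c_1$, this event has probability at most $1-c_1$. So with probability at least $c_1/2$, we have $\|e\|\le C$ and $\operatorname{dist}(e,\mathbb Rv)\ge\kappa-C_2\eta_0$. Taking $\eta_0\le\kappa/(2C_2)$ proves H₁.

(b) Put $v=(g-Q)(X)$, $w=Tv$ and $Z=1+\|\xi\|^2$. By R₃, $\varepsilon\ne0$ almost surely, and it suffices to prove
$$b_\infty(w)=\eta^{-1}(\|\varepsilon-v\|-\langle S,\varepsilon-v\rangle)\le\frac{CZ\|w\|^2}{\eta\|\varepsilon\|}.\tag{S.7}$$

If $\|v\|\le\|\varepsilon\|/2$, the left side is at most $\operatorname{dist}(v,\mathbb RS)^2/(\eta\|\varepsilon\|)$. By (S.1),
$$\operatorname{dist}(v,\mathbb RS)\le\|v_\perp\|+|v_\parallel|\,\|S_\perp\|\le(1+2D)^{1/2}\|w\|,$$
and (S.7) follows from $D\le CZ$.

Otherwise $\eta\|\varepsilon\|<2\|w\|\le2c$. Then $\eta^{-2}\le CZ$: this is immediate for $\eta\ge\eta_0$, and for $\eta<\eta_0$ it follows from (S.6) and $\|\xi\|\ge s-\|\varepsilon\|$ when $c$ is small. Hence $b_\infty(w)\le4\|w\|/\eta^2\le CZ\|w\|$, which again gives (S.7). ∎

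### S4. Proof of Theorem 2

Let $L=L_X-1$, and let $J$ be uniform on $\{1,\dots,2L\}$. We use two published facts.

- There is an $L$-dimensional subspace $\mathcal S\subset\mathbb R^{2L}$ on which $\mathbb E|f(J)|\ge c\{\mathbb Ef(J)^2\}^{1/2}$, with $c$ absolute (Kashin, 1977).
- Every $L$-dimensional central section of $[-1,1]^{2L}$ has volume at least $2^L$ (Vaaler, 1979).

A ball of $L^2$ radius $1/24$ in $\mathcal S$ has Euclidean radius $\sqrt{2L}/24$, and hence volume at most $4^{-L}$. So $\mathcal S\cap[-1,1]^{2L}$ contains a set $\mathcal F$ of at least $8^L$ points that are $1/24$-separated in $L^2$, and therefore $c$-separated in $L^1$.

Take an $L^2$-orthonormal basis $\varphi_1,\dots,\varphi_L$ of $\mathcal S$ and an independent sign $\sigma$. Let $\psi=(1,\sigma\varphi_1(J),\dots,\sigma\varphi_L(J))^\top$, and let $X$ be an injective linear image of $\psi$. Then $\mathbb E\psi\psi^\top=I$ and $\mathbb E|a^\top\psi|\ge c\|a\|$. Jensen's inequality for the norm extends the latter to $\mathbb E\|V\psi\|\ge c\|V\|$. Each $\sigma f(J)$ is linear in $\psi$. Fix orthonormal vectors $u_1,u_2\perp u$.

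*Case $r\le3/4$.* Here $R_N(L_X)\asymp\epsilon:=(L/N)^{1/2}$ and $\eta\asymp1$. Let $Y=\epsilon\sigma f(J)u+Z$, with $Z$ independent and standard Gaussian on the span of $u,u_1,u_2$. The quantiles are linear in $\psi$, and their $u$-components are $c\epsilon$-separated in $L^1$. Each sample law has Kullback–Leibler divergence at most $L/2$ from the law with $f=0$.

*Case $\delta:=1-r<1/4$.* We encode $f$ in the probability of a rare large observation, a device familiar from mean estimation (Devroye et al., 2016). Set
$$A=2\min\{\delta^{-1/2},(N/L)^{1/p}\},\qquad\pi_0=A^{-p},\qquad k(x)=1-(1+x^2)^{-1/2}.$$
Let $Y$ have direction uniform on $\{\pm u_1,\pm u_2\}$. Independently, let its length be $A$ with probability $\pi$ and $1$ otherwise. By the first-order condition, its quantile is $su$, with $s>0$, exactly when
$$(1-\pi)k(1/s)+\pi k(A/s)=\delta.\tag{S.8}$$

Let $H(s)$ be the left side at $\pi=\pi_0$, and let $H(s_0)=\delta$. Since $\min(x^2,1)/4\le k(x)\le x^2/2$, we have $\frac12\delta^{-1/2}\le s_0\le\delta^{-1/2}$. For $|s/s_0-1|\le1/2$ we have $A/s\le8$, so
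$$|H'(s)|\le C\delta/s_0,\qquad k(A/s)-k(1/s)\ge cA^2\delta.$$
The solution $\pi(s)$ of (S.8) therefore satisfies
$$|\pi(s)-\pi_0|=\frac{|H(s_0)-H(s)|}{k(A/s)-k(1/s)}\le CA^{-2}|s/s_0-1|.$$

Take $\epsilon=c_*(L/N)^{1/2}A^{2-p/2}\asymp R_N(L_X)$, with $c_*$ small. Then $\epsilon\le4c_*\pi_0A^2\le4c_*$. Given $X$, use $\pi=\pi(s_0\{1+\epsilon\sigma f(J)\})$, which lies in $[\pi_0/2,2\pi_0]$. The conditional quantile is exactly
$$Q_f=s_0\{1+\epsilon\sigma f(J)\}u.$$
It is linear in $\psi$, and these functions are $c\epsilon/\eta$-separated in $L^1$.

Condition R₁ holds because $\pi A^p\le2$. Condition R₂ holds because each of $\pm u_1,\pm u_2$ has mass at least $1/8$. Condition R₃ holds because $\|\varepsilon\|\ge s_0/2$. The chi-square bound shows that each sample law has divergence at most $CN\epsilon^2A^{-4}/\pi_0=Cc_*^2L\le L/2$ from the law with $f=0$.

In both cases the coefficients have bounded $\|\cdot\|_\tau$ norm, so H₄ holds with $\Theta$ a ball of absolute radius. By Fano's inequality, every test of $f\in\mathcal F$ errs with maximal probability at least $1-(L/2+\log2)/(L\log8)\ge1/3$. The separation proves the theorem. ∎

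### S5. Proof of Theorem 3

The definition of $L$ gives $R_N(L)\asymp L^{-\varsigma}$, $L\to\infty$ and $L\le CN^{1/(2\varsigma+1)}$, uniformly in $\tau$. Put $\lambda=L^{-\alpha}$ and $\Sigma_\lambda=\Sigma+\lambda I$. By R₄,
$$\mathbb E\|\Sigma_\lambda^{-1/2}(\hat\Sigma-\Sigma)\Sigma_\lambda^{-1/2}\|_{\rm HS}^2\le\frac C{N\lambda}\sum_j\frac{\lambda_j}{\lambda_j+\lambda}\le\frac{CL^{\alpha+1}}N\to0.$$
So $\frac12\Sigma_\lambda\preceq\hat\Sigma+\lambda I\preceq\frac32\Sigma_\lambda$ with probability tending to one. On this event every retained index has $\lambda_j\ge\lambda$, so $L_X\le CL$. Also $\frac12I\preceq\mathbb E\psi\psi^\top\preceq\frac52I$. With R₄ and R₅, this gives H₃ and H₄.

Let $\Pi$ project onto the orthogonal complement of the retained eigenfunctions. Then $\|\Sigma^{1/2}\Pi\|_{\rm op}^2\le5\lambda$. Since $2\gamma\le1$, Jensen's inequality gives $\|\Sigma^\gamma\Pi\|_{\rm op}\le(5\lambda)^\gamma$. Choose $\theta_0$ with $g_{\theta_0}(x)=Q(x-\Pi x)$. It has bounded norm, and $w_0=-W\Sigma^\gamma\Pi X$ satisfies
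$$\|w_0\|\le C\lambda^\gamma\to0,\qquad\mathbb E\|w_0\|^2=\|W\Sigma^\gamma\Pi\Sigma^{1/2}\|_{\rm HS}^2\le CL^{-2\varsigma}.$$
Proposition 1 and Theorem 1, applied conditionally on $\hat\Sigma$, give the upper bound.

For the lower bound, use the family of Section S4 with the present $L$ and
$$X=\phi_0+(L+1)^{-\alpha/2}\sum_{j\le L}\sigma\varphi_j(J)\phi_j,$$
where the $\phi_j$ are orthonormal. Since $\sum_j\varphi_j(J)^2\le2L$, condition R₄ holds. Condition R₅ holds with $\|W\|_{\rm HS}^2\le C(1+\epsilon^2L^{2\varsigma})\le C$. The separation in $\|\cdot\|_{\tau,1}$ is of order $\epsilon\asymp L^{-\varsigma}$. ∎

### S6. Proof of Theorem 4

We identify each parameter and dual variable with its image under $T$.

(a) By Lemma 3 and (S.5), there is a constant $\mu>0$ such that, outside an event of probability $K\exp(-cn)\le C/N$,
$$\mathcal L_k(\theta)-\mathcal L_k(\theta_0)\ge\langle G_k,V\rangle+\mu\|V\|^2-a_k\quad\text{for all }k\text{ and }\theta\in\Theta.\tag{S.9}$$
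Here $G_k$ and $a_k$ are the local means of $-\zeta_t\otimes\psi$ and $a$. The exceptional event contributes at most $CR^2$ to the risk, because $\Theta$ is bounded. With bars denoting averages over $k$, (S.2) gives
$$\mathbb E\|\bar G\|^2\le CR^2,\qquad\mathbb E\|G_k\|^2\le CKR^2,\qquad\mathbb E\bar a\le C(R^2+\Delta).\tag{S.10}$$

Write $\omega_j=\omega j$ and $V_k^j=\theta_k^j-\theta_0$. The optimality condition for $\theta_k^j$ and (S.9) give
$$\langle y_k^j+G_k+\omega_j(\bar V^j-\bar V^{j-1}),V_k^j\rangle+\mu\|V_k^j\|^2\le a_k.$$
Put $z_k^j=y_k^j+G_k-\bar G$ and $Z_j=K^{-1}\sum_k\|z_k^j\|^2$. The $z_k^j$ average to zero, and $V_k^j-\bar V^j=(z_k^j-z_k^{j-1})/\omega_j$. Average the inequality over $k$ and multiply by $2\omega_j$. Using $2\langle x,x-x'\rangle\ge\|x\|^2-\|x'\|^2$ and $2|\langle\bar G,\bar V^j\rangle|\le\|\bar G\|^2/\mu+\mu\|\bar V^j\|^2$, we obtain
$$Z_j+(\omega_j^2+\mu\omega_j)\|\bar V^j\|^2\le Z_{j-1}+\omega_j^2\|\bar V^{j-1}\|^2+\omega_j(2\bar a+\|\bar G\|^2/\mu).$$

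If $\omega\le\mu/6$, then $\omega_j^2+\mu\omega_j/2\ge\omega_{j+1}^2$. Summing over $j$ and applying Jensen's inequality gives
$$\|\tilde\theta-\theta_0\|_\tau^2\le C\Big\{\frac{Z_0+\omega^2\|\bar V^0\|^2}{\omega M^2}+\bar a+\|\bar G\|^2\Big\}.$$
Now $Z_0\le K^{-1}\sum_k\|G_k\|^2$. Applying (S.9) to the local minimizers gives $\|\bar V^0\|^2\le C(K^{-1}\sum_k\|G_k\|^2+\bar a)$. Part (a) follows from (S.10).

(b) Let $V_i=\theta^{(i)}-\theta_0$, and let $\bar\ell(\theta)$ be the convex loss used at step $i$. Strong convexity of the penalized objective gives
$$\frac{\omega i}2(\|V_i\|^2-\|V_{i-1}\|^2)\le\bar\ell(\theta_0)-\bar\ell(\theta^{(i)})-\frac{\omega i}2\|V_i-V_{i-1}\|^2.$$
By Lemma 2, $h_t(e-w)-h_t(e)\ge\Gamma(w):=\Phi(q(w))-\langle\zeta_t,w\rangle$, and $\Gamma$ is $(1+\|\zeta_t\|)$-Lipschitz. Hence
$$\bar\ell(\theta^{(i)})-h_t(e)\ge\Gamma(w_{\theta^{(i-1)}})-C_0(1+\|\zeta_t\|)\|\psi\|\,\|V_i-V_{i-1}\|.$$
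Combining these bounds and maximizing over $\|V_i-V_{i-1}\|$, we get
$$\frac{\omega i}2(\|V_i\|^2-\|V_{i-1}\|^2)\le\{\bar\ell(\theta_0)-h_t(e)\}-\Gamma(w_{\theta^{(i-1)}})+\frac{C(1+\|\zeta_t\|)^2\|\psi\|^2}{\omega i}.$$

Condition on the past. By (S.3) and (4.1), the term in braces has mean at most $C(\bar\Delta+\beta^2+\kappa_0\|V_{i-1}\|^2)$. Taking $\theta=\theta_0$ in (4.1) shows that $\Delta\le\bar\Delta$. Lemma 2 and H₄ then give, for $\theta=\theta^{(i-1)}$ and a constant $\mu'>0$,
$$\mathbb E\Gamma(w_\theta)\ge c\|g_\theta-Q\|_{\tau,1}^2-C\beta^2\ge2\mu'\|V_{i-1}\|^2-C(\bar\Delta+\beta^2).$$

Choose $\kappa_0$ with $C\kappa_0\le\mu'$, and $\omega_0\le\mu'$. Then $x_i=\mathbb E\|V_i\|^2$ satisfies
$$x_i\le\Big(1-\frac2i\Big)x_{i-1}+\frac{C(\bar\Delta+\beta^2)}{\omega i}+\frac{C\nu L_X}{\omega^2i^2}.$$
Multiply by $i(i-1)$ and sum over $2\le i\le N$. This gives $x_N\le C\omega^{-2}(\bar\Delta+\beta^2+\nu L_X/N)$, and (S.2) completes the proof. The case $N=1$ follows from the boundedness of $\Theta$. ∎
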